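# Exact step-size conditions for finding the minimum-norm solution of monotone variational inequalities under nonincreasing regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the explicit method $x_{n+1}=P_C[(1-\alpha_n)x_n-\beta_nAx_n]$, with $\alpha_n\in(0,1)$ and $\beta_n\in(0,1]$, for solvable monotone variational inequalities in Hilbert spaces. When $\alpha_n/\beta_n$ is nonincreasing, we determine exactly which parameters give strong convergence to the minimum-norm solution for all Lipschitz operators. We do the same for hemicontinuous operators that are bounded along the iterates, and the two answers differ. Our sufficient conditions apply without monotonicity of $\alpha_n/\beta_n$ and are strictly weaker than those of Zhou, Zhou and Wang. We also construct parameters for which the method solves every solvable bounded linear monotone equation but fails for a nonlinear Lipschitz one. Applications to pseudocontractive mappings are given.

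**MSC:** 47H05; 47J20; 47J25

**Keywords:** monotone variational inequality; minimum-norm solution; iterative regularization; step size; strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. An operator $A:C\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is hemicontinuous if it is weakly continuous on every segment of $C$. The variational inequality problem asks for $x\in C$ such that

$$\langle Ax,w-x\rangle\ge0\quad\text{for all }w\in C.\tag{1.1}$$

For hemicontinuous monotone $A$, the solution set $\mathrm{VI}(C,A)$ is closed and convex. When it is nonempty, $x^*$ denotes its element of minimum norm.

A classical way to approximate $x^*$ is the iteration

$$x_1\in C,\qquad x_{n+1}=P_C\big[(1-\alpha_n)x_n-\beta_nAx_n\big].\tag{1.2}$$

We always take $\alpha_n\in(0,1)$ and $\beta_n\in(0,1]$, and we put $\gamma_n=\alpha_n/\beta_n$. Thus (1.2) is a projected step of size $\beta_n$ for the regularized operator $A+\gamma_nI$. The method goes back to Bakushinskii and Polyak [1] and, without the projection, to Bruck [2], who worked with nonincreasing $\gamma_n$. Zhou, Zhou and Wang proved the following result, in which $y_n$ is the solution of (1.1) for $A+\gamma_nI$.

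**Theorem 1.1** ([3, Theorems 3.2 and 3.3]) *Let $A$ be monotone with $\mathrm{VI}(C,A)\ne\emptyset$, and suppose that*

(i) $\alpha_n/\beta_n\to0$ *and* $\beta_n^2/\alpha_n\to0$;

(ii) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(iii) $(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|)/\alpha_n^2\to0$.

*If $A$ is hemicontinuous with $\{Ax_n\}$ and $\{Ay_n\}$ bounded, or if $A$ is Lipschitz, then $x_n\to x^*$ in norm.*

Conditions of the same type were used for Lipschitz pseudocontractions in [4, 5]. For the corresponding continuous-time flow, Cominetti, Peypouquet and Sorin [6] showed that any vanishing, nonintegrable regularization parameter of bounded variation gives strong convergence; see also [7]. The flow is nonexpansive, however, whereas a step of (1.2) may expand distances.

More recently, (1.2) has been studied as the anchored gradient method. Surina *et al.* [8], Cai and Zheng [9] and Chen [10] obtained residuals of order $n^{-1/2}$ for Lipschitz operators, using particular schedules with $\alpha_n\asymp\beta_n^2\asymp1/n$. In Hilbert space, all the Lipschitz results just cited use parameters that eventually make every step a contraction.

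**Questions**

1. Exactly which step sizes make (1.2) converge for each of the two classes of operators in Theorem 1.1?
2. Can the answer for Lipschitz operators be found by testing linear equations?

We answer the first question for nonincreasing $\gamma_n$, with no regularity assumed of $\beta_n$. For $k\ge0$, put $q_n(k)=\sqrt{(1-\alpha_n)^2+k^2\beta_n^2}$ and define

$$\begin{aligned}\varphi_1(k)&=1,&\varphi_{n+1}(k)&=q_n(k)\varphi_n(k)+|\gamma_{n+1}-\gamma_n|,\\ \psi_1&=0,&\psi_{n+1}&=(1-\alpha_n)^2\psi_n+\beta_n^2.\end{aligned}\tag{1.3}$$

We say that the parameters have *property* (H) if $x_n\to x^*$ for all $H$, $C$, $x_1$ and all hemicontinuous monotone $A$ such that $\mathrm{VI}(C,A)\neq\emptyset$ and $\{Ax_n\}$ is bounded. They have *property* (L) if $x_n\to x^*$ for all $H$, $C$, $x_1$ and all Lipschitz monotone $A$ with $\mathrm{VI}(C,A)\ne\emptyset$. For nonincreasing $\gamma_n$ we prove that

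$$\begin{aligned}\text{(H)}&\iff\gamma_n\to0,\quad\textstyle\sum\alpha_n=\infty,\quad\psi_n\to0;\\ \text{(L)}&\iff\gamma_n\to0\quad\text{and}\quad\varphi_n(k)\to0\ \text{ for every }k>0.\end{aligned}$$

The underlying sufficiency theorems do not require $\gamma_n$ to be monotone, and they contain Theorem 1.1. Property (L) turns out to allow arbitrarily long runs of unit steps. The second question has a negative answer (Theorem 3.3), so the necessity proof for (L) has to go beyond linear equations.

## 2 Preliminaries

Put $\pi_{j,n}=\prod_{l=j}^{n-1}(1-\alpha_l)$, with empty products equal to $1$. Then $\psi_n=\sum_{j<n}\pi_{j+1,n}^2\beta_j^2$, and for $N\le n$,

$$\varphi_n(k)=\varphi_N(k)\prod_{l=N}^{n-1}q_l(k)+\sum_{j=N}^{n-1}|\gamma_{j+1}-\gamma_j|\prod_{l=j+1}^{n-1}q_l(k).\tag{2.1}$$

If $\alpha_l\le1/2$, then $4^{-\alpha_l}\le1-\alpha_l\le e^{-\alpha_l}$. Since $\beta_l\le1$, we then also have

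$$(1-\alpha_l)(1+k^2)^{\beta_l^2/2}\le q_l(k)\le(1-\alpha_l)e^{2k^2\beta_l^2}.\tag{2.2}$$

Let $N_C(x)$ be the normal cone of $C$ at $x$. For a sequence generated by (1.2), write

$$R_n=\operatorname{dist}\big(0,Ax_n+\gamma_nx_n+N_C(x_n)\big),\quad E_n=\sum_{j<n}\pi_{j+1,n}^2\beta_j^2R_j^2,\quad m_n=1+\max_{j\le n}\|x_j\|.$$

**Lemma 2.1** (Minty; see [3, Lemma 2.1]) *Let $A$ be hemicontinuous and monotone. A point $x\in C$ solves* (1.1) *if and only if $\langle Aw,x-w\rangle\le0$ for all $w\in C$.*

**Lemma 2.2** ([11]) *Let $Z$ be a bounded operator on a complex Hilbert space whose numerical range lies in a set $D$. Then $\|P(Z)\|\le(1+\sqrt2)\sup_D|P|$ for every polynomial $P$.*

Estimate (2.4) below is essentially the recursion of [9, Lemma 2]; see also [10].

**Lemma 2.3** *Let $A$ be monotone. For every $w\in C$,*

$$\|x_{n+1}-w\|^2\le(1-\alpha_n)^2\|x_n-w\|^2-2\langle\alpha_nw+\beta_nAw,x_n-w\rangle+\beta_n^2R_n^2.\tag{2.3}$$

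*If $A$ is also $k$-Lipschitz, then*

$$R_{n+1}\le q_n(k)R_n+|\gamma_{n+1}-\gamma_n|\,\|x_{n+1}\|.\tag{2.4}$$

*Proof* Put $F=Ax_n+\gamma_nx_n$ and $v=(x_n-x_{n+1})/\beta_n$, so that $v-F\in N_C(x_{n+1})$. Choose $\nu\in N_C(x_n)$ with $\|F+\nu\|=R_n$. Since $\langle v-F,v\rangle\le0\le\langle\nu,v\rangle$, we have

$$\|v\|^2\le\langle F,v\rangle\le R_n\|v\|.$$

Using $\langle v-F,x_{n+1}-w\rangle\ge0$, we obtain

$$\begin{aligned}\|x_{n+1}-w\|^2&=\|x_n-w\|^2-2\beta_n\langle v,x_{n+1}-w\rangle-\beta_n^2\|v\|^2\\&\le\|x_n-w\|^2-2\beta_n\langle F,x_n-w\rangle+\beta_n^2\big(2\langle F,v\rangle-\|v\|^2\big).\end{aligned}$$

The last bracket is at most $R_n^2$. By monotonicity,

$$\beta_n\langle F,x_n-w\rangle\ge\alpha_n\|x_n-w\|^2+\langle\alpha_nw+\beta_nAw,x_n-w\rangle.$$

This proves (2.3).

Next, $R_{n+1}$ is at most the norm of

$$Ax_{n+1}+\gamma_{n+1}x_{n+1}+v-F=(1-\alpha_n)v+(Ax_{n+1}-Ax_n)+(\gamma_{n+1}-\gamma_n)x_{n+1}.$$

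Here $\langle v,Ax_{n+1}-Ax_n\rangle\le0$, $\|Ax_{n+1}-Ax_n\|\le k\beta_n\|v\|$ and $\|v\|\le R_n$. This proves (2.4). □

The next lemma makes no use of the path $y_n$. It applies Lemma 2.1 to weighted means, as in Bruck's ergodic argument [12].

**Lemma 2.4** *Let $A$ be hemicontinuous and monotone. Suppose that $\gamma_n\to0$, $\varphi_n(0)\to0$ and $E_n=o(m_n^2)$. Then $\{x_n\}$ is bounded if and only if $\mathrm{VI}(C,A)\ne\emptyset$, and in that case $x_n\to x^*$ in norm.*

*Proof* Note that $\pi_{1,n}\le\varphi_n(0)\to0$. For $n\ge2$, put

$$\sigma_n=\sum_{j<n}\pi_{j+1,n}^2\alpha_j,\qquad\bar x_n=\frac1{\sigma_n}\sum_{j<n}\pi_{j+1,n}^2\alpha_jx_j\in C.$$

Telescoping gives $(1-\pi_{1,n}^2)/2\le\sigma_n\le1$.

If $\mathrm{VI}(C,A)\ne\emptyset$, iterating (2.3) with $w=x^*$ gives

$$\|x_n-x^*\|^2\le\pi_{1,n}^2\|x_1-x^*\|^2-2\sigma_n\langle x^*,\bar x_n-x^*\rangle+E_n.\tag{2.5}$$

The right side is $O(m_n)+o(m_n^2)$. An unbounded sequence would have $m_n=1+\|x_n\|\to\infty$ along a subsequence, contradicting (2.5). So $\{x_n\}$ is bounded.

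Conversely, let $\{x_n\}$ be bounded, so that $E_n\to0$. Fix $w\in C$ and put $a_j=\gamma_j\|x_j-w\|^2$. Multiplying (2.3) by $\gamma_j$, we find a constant $M$ such that

$$a_{j+1}\le(1-\alpha_j)^2a_j-2\alpha_j\langle Aw,x_j-w\rangle+M\big(\alpha_j\gamma_j+|\gamma_{j+1}-\gamma_j|+\beta_j^2R_j^2\big).$$

Iteration yields

$$2\sigma_n\langle Aw,\bar x_n-w\rangle\le\pi_{1,n}^2a_1+M\Big(\sum_{j<n}\pi_{j+1,n}^2\alpha_j\gamma_j+\varphi_n(0)+E_n\Big).$$

The sum tends to zero, because $\gamma_j\to0$, $\sigma_n\le1$ and $\pi_{j+1,n}\to0$ for each fixed $j$. Hence $\limsup_n\langle Aw,\bar x_n-w\rangle\le0$.

By Lemma 2.1, every weak cluster point of $\{\bar x_n\}$ solves (1.1). Thus $x^*$ exists and $\liminf_n\langle x^*,\bar x_n-x^*\rangle\ge0$. Now (2.5) gives $x_n\to x^*$. □

The remaining lemmas concern necessity. In all of them $C=H$.

**Lemma 2.5** *Suppose that $x_n\to x^*$ for every $x_1$ and every bounded Lipschitz monotone $A:\mathbb R\to\mathbb R$ with a zero. Then $\sum\alpha_n=\infty$. If $\gamma_n$ is nonincreasing, then also $\gamma_n\to0$.*

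*Proof* Taking $A=0$ and $x_1=1$ gives $\pi_{1,n}\to0$, so $\sum\alpha_n=\infty$. Now take $Ax=\max\{-1,\min\{1,x-1\}\}$, so that $x_n\to1$. If $\inf\gamma_n>0$, then for large $n$,

$$x_{n+1}-x_n=-\alpha_n\big(x_n+(x_n-1)/\gamma_n\big)\le-\alpha_n/2.$$

This contradicts $\sum\alpha_n=\infty$. □

**Lemma 2.6** *Suppose that the iterates from $x_1=0$ are bounded for every $H$ and every Lipschitz monotone $A:H\to H$ with a zero. Then for each $\Lambda>0$ there is $M\ge1$ with the following property. For every $\Lambda$-Lipschitz monotone $A:\mathbb R^3\to\mathbb R^3$ with a zero of norm at most $6$, the iterates from $0$ satisfy $\sup_n\|x_n\|\le M$.*

*Proof* Otherwise there are such operators $A_r$, with zeros $p_r$ of norm at most $6$, whose iterates exceed $4^r$ in norm at some time. On $\ell^2(\mathbb N;\mathbb R^3)$ define

$$Ax=\big(2^{-r}A_r(2^rx(r))\big)_r.$$

The $r$th component has norm at most $\Lambda\|x(r)-2^{-r}p_r\|$, so $A$ is well defined. It is monotone and $\Lambda$-Lipschitz, and it vanishes at $(2^{-r}p_r)_r$. The $r$th component of its $n$th iterate is $2^{-r}$ times the $n$th iterate for $A_r$. Its iterates are therefore unbounded, a contradiction. □

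The next lemma is the key to the necessity proof. A drop in $\gamma_n$ forces one coordinate to move, and we use this motion to switch on a small force in a rotating plane.

**Lemma 2.7** *Assume the hypothesis of Lemma 2.6. Let $\gamma_n$ be nonincreasing and $\sum\alpha_n=\infty$. Then for each $\omega\ge1$ there is $M'$ such that*

$$(\gamma_a-\gamma_b)^3\prod_{l=b}^{n-1}q_l(\omega)\le M'\tag{2.6}$$

*whenever $a<b\le n$, $\gamma_a\le1/2$ and $\sum_{a<l<b}\alpha_l\le1$.*

*Proof* Let $M$ be given by Lemma 2.6 for $\Lambda=\omega+2$. Put $c=\gamma_a$ and $\Delta=\gamma_a-\gamma_b$, and assume $\Delta>0$. We have $\alpha_l\le1/2$ for $l\ge a$, so $\pi_{a+1,b}\ge1/4$. Also $\sum\beta_l=\infty$.

Replacing $b$ by the first index at which $\gamma_l\le c-\Delta/2$ decreases the left side of (2.6) by a factor of at most $32$. We may therefore assume that $\gamma_{b-1}\ge c/2$.

*Step 1: a scalar sequence.* Define

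$$s_1=0,\qquad v_l=c-\gamma_ls_l,\qquad s_{l+1}=s_l+\beta_lv_l.$$

The numbers $u_l=v_l/\gamma_l=c/\gamma_l-s_l$ satisfy

$$u_{l+1}=(1-\alpha_l)u_l+c\big(\gamma_{l+1}^{-1}-\gamma_l^{-1}\big).$$

Hence $0<v_l\le c$, the sequence $s_l$ increases, and $s_b<c/\gamma_{b-1}\le2$. Summing the recursion from $a$ gives $u_b\ge\frac14(c/\gamma_b-1)$, that is, $v_b\ge\Delta/4$. For $l\ge j\ge a$ we also have

$$v_l\ge v_j-(s_l-s_j),\qquad v_{j+1}\ge(1-\alpha_j)v_j\ge v_j/2.\tag{2.7}$$

Put $\delta=\Delta/(200\omega)$. By (2.7), $v_l\ge\Delta/4-2\delta$ as long as $l\ge b$ and $s_l<s_b+2\delta$. So there is a first index $m>b$ with $s_m\ge s_b+2\delta$, and $v_m\ge\Delta/8-\delta$. Likewise, $v_l\ge\Delta/8-4\delta\ge\Delta/10$ as long as $l\ge m$ and $s_l<s_m+3\delta$. It follows that

$$J=\{l:s_m-2\delta<s_l<s_m+3\delta\}=\{l_0,\dots,l_1\}$$

is finite, that $l_0>b$, and that $v_l\ge\Delta/10$ for $b\le l\le l_1$. Also $s_m+3\delta<s_b+c+5\delta<3$.

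The steps $l_0,\dots,l_1-1$ advance $s$ by at most $5\delta$ in total. So do the steps in $[b,l_1]$ other than $m-1$ and $l_1$. Therefore

$$\sum_{l=l_0}^{l_1-1}\beta_l\le\frac{50\delta}{\Delta}=\frac1{4\omega},\qquad\sum_{l=b}^{l_1}\beta_l\le3.\tag{2.8}$$

*Step 2: two operators.* Put $\varepsilon=\delta/4$, $\eta=\varepsilon/M$ and $g(r)=\min\{\varepsilon,r_+\}$, where $r_+=\max\{r,0\}$. For $\theta\in\{s_m-\delta,\ s_m+2\delta\}$, define on $\mathbb R\times\mathbb C=\mathbb R^3$

$$A_\theta(s,z)=\Big(-c+\tfrac12(s-4)_+,\ i\omega z\Big)+g(s+\eta\operatorname{Re}z-\theta)\,(1,\eta).$$

This is a skew linear map plus the gradient of a convex function. It is monotone and $(\omega+2)$-Lipschitz. It vanishes at $(4+2(c-\varepsilon),\,i\eta\varepsilon/\omega)$, a point of norm at most $6$. Its iterates $(\tilde s_l,z_l)$ from $0$ thus satisfy $|z_l|\le M$, and so $|\eta\operatorname{Re}z_l|\le\varepsilon$.

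Let $g_l=g(\tilde s_l+\eta\operatorname{Re}z_l-\theta)$. We claim that

$$g_l=0\ \text{ if }s_l\le\theta-\delta,\qquad g_l=\varepsilon\ \text{ if }s_l\ge\theta+\delta.\tag{2.9}$$

For $l\le l_1$, induction gives $\tilde s_l\le s_l<3$ and

$$s_{l+1}-\tilde s_{l+1}=(1-\alpha_l)(s_l-\tilde s_l)+\beta_lg_l.$$

This proves the first assertion of (2.9), and in particular $g_l=0$ for $l<l_0$. By (2.8), $0\le s_l-\tilde s_l\le2\varepsilon$ for $l\le l_1+1$. This proves the second assertion for those $l$. It also gives $\tilde s_{l_1+1}\ge\bar s:=\theta+2\varepsilon$.

Suppose that $l>l_1$ and $\tilde s_l\ge\bar s$. Then $g_l=\varepsilon$, and $\tilde s_{l+1}$ is the value at $\tilde s_l$ of the nondecreasing function

$$s\mapsto s+\beta_l\big(c-\varepsilon-\gamma_ls-\tfrac12(s-4)_+\big).$$

Its value at $\bar s$ is at least $\bar s$, because $\bar s\le s_m+3\delta<3$ and $c-\varepsilon-\gamma_l\bar s\ge v_m-4\delta>0$. Hence $\tilde s_{l+1}\ge\bar s$, and (2.9) follows by induction.

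*Step 3: comparison of the two runs.* Write $g_l,z_l$ for $\theta=s_m-\delta$ and $g_l',z_l'$ for $\theta=s_m+2\delta$. By (2.9), the difference $g_l-g_l'$ is nonnegative and vanishes outside $J$. It equals $\varepsilon$ when $s_m\le s_l\le s_m+\delta$. The latter steps advance $s$ by more than $\delta$ in total, and $v_l\le1$. Hence

$$\sum_{l\in J}\beta_l(g_l-g_l')\ge\varepsilon\delta.$$

Put $\mu_j=1-\alpha_j-i\omega\beta_j$, so that $|\mu_j|=q_j(\omega)$. For $n>l_1$,

$$z_n'-z_n=\eta\sum_{l\in J}\beta_l(g_l-g_l')\prod_{j=l+1}^{n-1}\mu_j.$$

For $j\ge a$ we have $|\arg\mu_j|\le\min\{\pi/2,2\omega\beta_j\}$. By (2.8), the products in this sum lie in a sector of angle $\pi/2+1/2<2\pi/3$. The modulus of the sum is therefore at least half the sum of the moduli of its terms.

Moreover, $q_j(\omega)\le e^{\omega\beta_j}$, so (2.8) gives $\prod_{j=b}^lq_j(\omega)\le e^{3\omega}$ for $l\le l_1$. Consequently

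$$2M\ge|z_n'-z_n|\ge\tfrac12\eta\varepsilon\delta\,e^{-3\omega}\prod_{j=b}^{n-1}q_j(\omega).$$

Since $\eta\varepsilon\delta=\delta^3/(16M)$, this is (2.6) with a constant depending only on $\omega$ and $M$. For $b\le n\le l_1$, the left side of (2.6) is at most $e^{3\omega}$. □

## 3 Main results

We begin with hemicontinuous operators.

**Theorem 3.1**

(a) *Suppose that $\gamma_n\to0$, $\varphi_n(0)\to0$ and $\psi_n\to0$. Let $A$ be hemicontinuous and monotone, and assume that $\|Ax_n\|=O(1+\|x_n\|)$. If $\mathrm{VI}(C,A)\ne\emptyset$, then $x_n\to x^*$ in norm. Otherwise $\{x_n\}$ is unbounded.*

(b) *Property* (H) *implies $\sum\alpha_n=\infty$ and $\psi_n\to0$.*

(c) *If $\gamma_n$ is nonincreasing, then* (H) *holds if and only if $\gamma_n\to0$, $\sum\alpha_n=\infty$ and $\psi_n\to0$.*

*The necessity assertions remain true if* (H) *is required only for $C=H$ and operators with bounded range.*

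*Proof* (a) We have $R_j\le\|Ax_j+\gamma_jx_j\|=O(m_j)$. Hence $E_n=O(m_n^2\psi_n)$, and Lemma 2.4 applies.

(b) Lemma 2.5 gives $\sum\alpha_n=\infty$. For the second assertion we smooth the maximum function used in the lower bounds of Nemirovsky and Yudin [13].

Let $C=H=\ell^2$ with standard basis $\{e_n\}$, and let $\Sigma=\{u\in\ell^2:u\ge0,\ \sum_ju(j)\le1\}$. Choose a strictly decreasing sequence with $0<\eta_j\le\min\{\beta_j/2,2^{-j}\}$, and put $\varepsilon_j=\pi_{1,j}(\eta_j-\eta_{j+1})$. Define

$$Ax=\operatorname*{arg\,max}_{u\in\Sigma}\Big\{\langle u,x\rangle-\frac12\sum_j\varepsilon_ju(j)^2\Big\}.$$

The objective is strictly concave and weakly upper semicontinuous, and $\Sigma$ is weakly compact. So $A$ is well defined, with $\|Ax\|\le1$. Adding the maximality inequalities at two points shows that $A$ is monotone. If $w_r\to w$, every weak cluster point of $\{Aw_r\}$ is a maximizer for $w$, so $A$ is hemicontinuous. Since $A0=0$, we have $x^*=0$.

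Take $x_1=(\eta_j)_j$. We show by induction that $Ax_n=e_n$. If this holds for all indices below $n$, then

$$\begin{aligned}x_n(j)&=\pi_{1,n}\eta_j&&(j\ge n),\\x_n(j)&=\pi_{1,n}\eta_j-\pi_{j+1,n}\beta_j\le-\tfrac12\pi_{j+1,n}\beta_j&&(j<n).\end{aligned}$$

The gradient of the objective at $u=e_n$ is $x_n-\varepsilon_ne_n$. Its $n$th coordinate is $\pi_{1,n}\eta_{n+1}>0$, and no other coordinate is larger. Thus $e_n$ is the maximizer. The displayed formulas now give $\|x_n\|^2\ge\psi_n/4$, so (H) forces $\psi_n\to0$.

(c) Necessity follows from (b) and Lemma 2.5. Conversely, $\sum|\gamma_{j+1}-\gamma_j|<\infty$ and $\sum\alpha_n=\infty$ give $\varphi_n(0)\to0$, by dominated convergence in (2.1). So (a) applies. □

For Lipschitz operators, the condition on $\psi_n$ is no longer needed.

**Theorem 3.2**

(a) *Let $k>0$, and suppose that $\gamma_n\to0$ and $\varphi_n(k)\to0$. Let $A$ be monotone and $k$-Lipschitz. If $\mathrm{VI}(C,A)\ne\emptyset$, then $x_n\to x^*$ in norm and*

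$$\operatorname{dist}\big(0,Ax_n+N_C(x_n)\big)=O\big(\gamma_n+\varphi_n(k)\big).$$

*Otherwise $\{x_n\}$ is unbounded.*

(b) *If $\gamma_n$ is nonincreasing, then* (L) *holds if and only if*

$$\gamma_n\to0\quad\text{and}\quad\varphi_n(k)\to0\ \text{ for every }k>0.\tag{3.1}$$

*The necessity assertion remains true if* (L) *is required only for $C=H$.*

*Proof* (a) By (2.4) and induction, $R_n\le(R_1+m_n)\varphi_n(k)$. From (1.3),

$$\varphi_{j+1}(k)^2\ge(1-\alpha_j)^2\varphi_j(k)^2+k^2\beta_j^2\varphi_j(k)^2.$$

Iterating gives $k^2\sum_{j<n}\pi_{j+1,n}^2\beta_j^2\varphi_j(k)^2\le\varphi_n(k)^2$. Hence

$$E_n\le k^{-2}(R_1+m_n)^2\varphi_n(k)^2=o(m_n^2).$$

Since $\varphi_n(0)\le\varphi_n(k)$, Lemma 2.4 applies. The residual in the statement is at most $R_n+\gamma_n\|x_n\|$, which gives the rate.

(b) Sufficiency is part (a). Assume (L) for $C=H$. By Lemma 2.5, $\sum\alpha_n=\infty$ and $\gamma_n\to0$. Fix $k>0$, and choose $N$ with $\gamma_N\le1/2$.

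The operator $Az=ikz$ on $\mathbb C$, with $x_1=1$, shows that $\prod_{l<n}q_l(k)\to0$. All factors are positive, so the first term in (2.1) tends to zero.

To treat the sum in (2.1), choose $\omega\ge1$ with $\frac12\log(1+\omega^2)=6k^2+3$. For integers $p,r\ge0$, let $I_n(p,r)$ be the set of $j\in[N,n-1]$ such that

$$\Big\lfloor\sum_{l=j+1}^{n-1}\alpha_l\Big\rfloor=p,\qquad\Big\lfloor\sum_{l=j+1}^{n-1}\beta_l^2\Big\rfloor=r.$$

If nonempty, this set is an interval $\{a,\dots,b-1\}$ with $\sum_{a<l<b}\alpha_l<1$. By (2.2), its contribution to the sum is at most

$$(\gamma_a-\gamma_b)\,e^{-p+2k^2(r+1)}.\tag{3.2}$$

Lemma 2.7 and the lower bound in (2.2) give

$$(\gamma_a-\gamma_b)^3\le M'4^{p+1}e^{-(6k^2+3)r}.$$

So (3.2) is at most a constant multiple of $(4^{1/3}/e)^pe^{-r}$. This bound is independent of $n$ and summable over $(p,r)$.

For fixed $(p,r)$, the divergence of $\sum\alpha_l$ forces $a\to\infty$ as $n\to\infty$ through indices with $I_n(p,r)\ne\emptyset$. Thus each contribution tends to zero. Dominated convergence gives $\varphi_n(k)\to0$. □

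We now answer the second question. The effect behind the next theorem is analogous to the delayed loss of stability in analytic systems studied by Neishtadt [14].

**Theorem 3.3** *There are parameters, with $\gamma_n$ nonincreasing and tending to zero, for which both of the following hold when $C=H$.*

(a) *For every $H$, every $x_1$ and every continuous affine monotone $A$ with a zero, $x_n\to x^*$ in norm.*

(b) *For some $H$, some $x_1$ and some Lipschitz monotone $A$ with a zero, $\{x_n\}$ does not converge in norm to $x^*$.*

*Proof* *Step 1: a family of parameters.* Let $h_n\in(0,1]$. Put $\tau_n=\sum_{l<n}h_l$ and $B_n=\sum_{l<n}h_l^2$, and assume that $\tau_n\to\infty$. For $m\ge0$ define

$$V_{1,m}=\frac1{m!},\qquad V_{n+1,m}=V_{n,m}+h_nV_{n,m+1}.$$

Set

$$W_n=V_{n,0},\qquad\gamma_n=\frac{V_{n,1}}{W_n},\qquad\beta_n=\frac{h_n}{1+h_n\gamma_n},\qquad\alpha_n=\beta_n\gamma_n.$$

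Then $1-\alpha_n=W_n/W_{n+1}$ and $\beta_n=(1-\alpha_n)h_n$.

The ratio $V_{n+1,m+1}/V_{n+1,m}$ lies between $V_{n,m+2}/V_{n,m+1}$ and $V_{n,m+1}/V_{n,m}$. By induction, $V_{n,m+1}/V_{n,m}$ is nonincreasing in both $m$ and $n$. Hence $\gamma_n$ is nonincreasing, $\gamma_n\le1$, and

$$V_{n,m}\le\gamma_n^mW_n,\qquad V_{n,m}\le2^n/m!.\tag{3.3}$$

We have $W_n=\sum_pS_p/p!$, where $S_p$ is the $p$th elementary symmetric polynomial in $h_1,\dots,h_{n-1}$. Clearly $p!S_p\le\tau_n^p$, and $p!S_p\ge(\tau_n-p)^p$ when $\tau_n\ge p$. Therefore $W_n\le e^{2\sqrt{\tau_n}}$, and $W_n$ grows faster than every power of $\tau_n$. Since $\log W_n=\sum_{l<n}\log(1+h_l\gamma_l)\ge\gamma_n\tau_n/2$, we also get $\gamma_n\le4\tau_n^{-1/2}$ for $n\ge2$.

*Step 2: assertion* (a) *holds whenever $B_n=O(\log\tau_n)$.* Write $Ax=Z(x-x^*)$ with $Z$ bounded, linear and monotone. Then

$$W_{n+1}(x_{n+1}-x^*)=(I-h_nZ)W_n(x_n-x^*)-h_nV_{n,1}x^*.$$

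So $x_n-x^*=P_n(Z)(x_1-x^*)-Q_n(Z)x^*$, where

$$P_n(z)=\frac1{W_n}\prod_{l<n}(1-h_lz),\qquad Q_n(z)=\frac1{W_n}\sum_{j<n}h_jV_{j,1}\prod_{j<l<n}(1-h_lz).$$

The numerical range of the complexification of $Z$ lies in $D=\{z:\operatorname{Re}z\ge0,\ |z|\le\|Z\|\}$. On $D$, each product above has modulus at most $e^{|z|^2B_n/2}$, which is bounded by a power of $\tau_n$ for large $n$. Hence $\tau_n\sup_D|P_n|\to0$.

Since $\sum_{j<n}h_jV_{j,1}=W_n-1$, we also have $|Q_n(z)|\le e^{|z|^2B_n/2}$. For large $n$, this bounds $Q_n$ uniformly on the part of $D$ where $|z|\le1/\log\tau_n$.

For $z\ne0$, the series $U_n(z)=\sum_{m\ge1}(-1)^{m-1}V_{n,m}z^{-m}$ converges by (3.3). It satisfies

$$U_{n+1}=(1-h_nz)U_n+h_nV_{n,1}.$$

The sequence $W_nQ_n$ obeys the same recursion and starts at zero. Thus $Q_n=U_n/W_n-U_1P_n$. For $z\in D$ with $|z|\ge1/\log\tau_n$, we have $|U_1(z)|\le e^{1/|z|}\le\tau_n$, and (3.3) gives

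$$|Q_n(z)|\le\sum_{m\ge1}(\gamma_n\log\tau_n)^m+\tau_n\sup_D|P_n|\longrightarrow0.$$

It follows that $\sup_D|Q_n|$ is bounded and $\sup_{z\in D}|zQ_n(z)|\to0$. By Lemma 2.2, $\|P_n(Z)\|\to0$, and $Q_n(Z)y\to0$ for every $y$ in the closure of the range of $Z$.

If $Z^*y=0$, then $\langle(Z+Z^*)y,y\rangle=0$. Since $Z+Z^*$ is positive semidefinite, this gives $Zy=0$. Therefore

$$x^*\in(\ker Z)^\perp\subset(\ker Z^*)^\perp=\overline{\operatorname{ran}Z},$$

and (a) follows.

*Step 3: choice of $h_n$.* Put $\rho_n=\varphi_n(0)$. For every sequence as in Step 1, we have $\rho_j>\tau_j^{-2}$ infinitely often. Otherwise, summing $\gamma_n-\gamma_{n+1}=\rho_{n+1}-\rho_n+\alpha_n\rho_n$ over $n\ge j$ would give, for large $j$,

$$\gamma_j\le\sum_{n\ge j}\alpha_n\rho_n\le\gamma_j\sum_{n\ge j}\frac{h_n}{\tau_n^2}<\gamma_j.$$

Note that $\rho_j$, $\tau_j$ and $B_j$ depend only on $h_1,\dots,h_{j-1}$.

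We take $h_n=1/n$ except on runs chosen inductively. After the first $r-1$ runs, continue with $h_n=1/n$ until an index $j$ with

$$\rho_j>\tau_j^{-2},\qquad\log\tau_j\ge\max\{r,B_j\}.$$

Such an index exists, because the infinite continuation by $1/n$ has $\tau_n\to\infty$ and $B_n$ bounded. Put $d=\lceil\log\tau_j\rceil$, and let the $r$th run be $h_l=1$ for $j\le l<j+d$.

The resulting sequence satisfies $B_n\le2\log\tau_n+3$ for large $n$, so (a) holds. On each run $\beta_l\ge1/2$, so $q_l(16)\ge8>e^2$. Hence $\varphi_{j+d}(16)\ge\rho_je^{2d}\ge1$. Thus (3.1) fails, and Theorem 3.2(b) gives (b). □

**Remark 3.1** Theorems 3.1(a) and 3.2(a) contain Theorem 1.1. Under (i)–(iii), we have $\alpha_{n-1}/\alpha_n\to1$ and

$$|\gamma_n-\gamma_{n-1}|\le\frac{|\alpha_n-\alpha_{n-1}|+\gamma_{n-1}|\beta_n-\beta_{n-1}|}{\beta_n}=o(\alpha_n\gamma_n).$$

For every $k$, eventually $q_n(k)\le1-\alpha_n/2$. So both $\varphi_n(k)$ and $\psi_n$ eventually satisfy $a_{n+1}\le(1-\alpha_n/2)a_n+o(\alpha_n)$, and both tend to zero. No assumption on $\{Ay_n\}$ is needed.

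**Remark 3.2** Some growth assumption is needed in Theorem 3.1(a), whatever the parameters. Choose an odd continuous increasing $A:\mathbb R\to\mathbb R$ with $\beta_nA(s)\ge3s$ whenever $s\ge2^{n-1}$. Starting from $x_1=1$, we get $|x_{n+1}|\ge2|x_n|$ for all $n$.

## 4 Applications

We apply the results to a fixed point problem and then to two natural families of parameters.

**Problem 4.1** Let $T:C\to C$ be pseudocontractive, meaning that $I-T$ is monotone, and let $\mathrm{Fix}(T)\ne\emptyset$. Find the fixed point of minimum norm by the iteration

$$x_1\in C,\qquad x_{n+1}=P_C\big[(1-\alpha_n-\beta_n)x_n+\beta_nTx_n\big].\tag{4.1}$$

**Theorem 4.1** *Let $\gamma_n$ be nonincreasing. The sequence* (4.1) *converges in norm to $P_{\mathrm{Fix}(T)}0$ for all $H$, $C$, $x_1$ and all Lipschitz $T$ as in Problem 4.1 if and only if* (3.1) *holds.*

*Proof* With $A=I-T$, the iteration (4.1) is (1.2), and $\mathrm{VI}(C,A)=\mathrm{Fix}(P_CT)=\mathrm{Fix}(T)$. Every Lipschitz monotone $A:H\to H$ with a zero arises in this way, from $T=I-A$. Apply Theorem 3.2(b). □

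When $\gamma_n$ is the reciprocal of the accumulated step length, both criteria become elementary.

**Theorem 4.2** *Let $\beta_n\in(0,1]$, suppose that $t_n=1+\beta_1+\dots+\beta_n\to\infty$, and take $\alpha_n=\beta_n/t_n$. Then*

$$\text{(L)}\iff\sum_{j\le n}\beta_j^2=o(\log t_n),\qquad\text{(H)}\iff\sum_{j\le n}t_j^2\beta_j^2=o(t_n^2).$$

*Proof* Here $\gamma_n=1/t_n$ decreases to zero and $\alpha_n\le1/2$. With $t_0=1$, we have $\pi_{j+1,n+1}=t_j/t_n$. Thus $\sum\alpha_n=\infty$ and $\psi_{n+1}=t_n^{-2}\sum_{j\le n}t_j^2\beta_j^2$. Theorem 3.1(c) gives the second equivalence.

Next,

$$\varphi_{n+1}(0)=\frac1{t_n}\Big(1+\sum_{j\le n}\frac{\beta_{j+1}}{t_{j+1}}\Big)\le\frac{1+\log t_{n+1}}{t_n}.$$

With $G_n=\sum_{j\le n}\beta_j^2$, formulas (2.1) and (2.2) give

$$\frac{(1+k^2)^{G_n/2}}{t_n}\le\varphi_{n+1}(k)\le e^{2k^2G_n}\,\frac{1+\log t_{n+1}}{t_n}.$$

Hence (3.1) is equivalent to $G_n=o(\log t_n)$, and Theorem 3.2(b) applies. □

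For example, take $\beta_n=1/n$ except on runs of unit steps, where the $r$th run has length $r$ and starts only after $\log t_n\ge r^3$. Then (L) holds and (H) fails. In particular, (L) requires neither $\beta_n\to0$ nor boundedness of $\be_n^2/\alpha_n$.

Finally, suppose that the Lipschitz constant is known and the steps are chosen to be nonexpansive.

**Theorem 4.3** *Fix $k>0$. Suppose that $\gamma_n\to0$, $\sum|\gamma_{n+1}-\gamma_n|<\infty$, and $k^2\beta_n^2\le2\alpha_n-\alpha_n^2$ for large $n$. Then $x_n\to x^*$ for all $H$, $C$, $x_1$ and all $k$-Lipschitz monotone $A$ with $\mathrm{VI}(C,A)\ne\emptyset$ if and only if*

$$\sum_n\big(2\alpha_n-\alpha_n^2-k^2\beta_n^2\big)=\infty.$$

*Proof* Eventually $0<q_n(k)\le1$, so the condition is equivalent to $\prod_{l<n}q_l(k)\to0$. The operator $Az=ikz$ on $\mathbb C$ shows that this is necessary. Conversely, it gives $\varphi_n(k)\to0$ by dominated convergence in (2.1), and Theorem 3.2(a) applies. □

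Consider $\alpha_n=a/(n+n_0)$ and $\beta_n=b/\sqrt{n+n_0}$, the type of schedule used in [8–10]. Theorem 4.3 gives strong convergence for all solvable $k$-Lipschitz monotone problems when $k^2b^2<2a$. When $k^2b^2\ge2a$, we have $q_n(k)>1$ for all $n$, and convergence fails for $Az=ikz$.

**Remark 4.1** For nonincreasing $\gamma_n$, Theorem 4.1 replaces the sufficient conditions of [3, Theorem 4.4] and [5] by a necessary and sufficient one. We do not claim that (3.1) is necessary when $\gamma_n$ oscillates. For a single prescribed Lipschitz constant, we claim an exact criterion only under the hypotheses of Theorem 4.3.
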